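# Inverse Reinforcement Learning without Persistent Excitation: Sharp Off-Policy Data Requirements for Structured LQR Costs on Generic Plants

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much off-policy data is needed to recover a structured linear quadratic cost when the plant, with $n$ states and $m$ inputs, is unknown. The learner knows the expert's gain and closed-loop matrix, and sees noise-free transitions whose inputs deviate from the expert's in $r\le\min\{m,n\}$ independent directions. Persistent excitation would require $r=m$. For a known input weight, we find the sharp threshold $D(n,r)$ with the following property: for every convex class of state weights of dimension at most $D(n,r)$, every nonzero weight in it and a generic plant, these data determine both the cost and the entire plant. The threshold equals the parameter count $nr-r(r-1)/2$ when $r\le n/5+1$, and can be smaller otherwise. On a generic plant, one off-policy transition suffices for a nonzero diagonal state weight, whatever the number of inputs. Two suffice, up to the scale of the cost, if the input weight is also unknown and diagonal and $m\le n$. Under process noise, a recursive estimator that needs sufficient excitation only in the state and these $r$ directions is shown to be strongly consistent for the cost and the plant.**

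## I. INTRODUCTION

Inverse reinforcement learning (IRL) seeks the objective that explains an expert's decisions. For the linear quadratic regulator (LQR) with known dynamics, the question goes back to Kalman [1]. With unknown dynamics, demonstrations of a stationary expert are not enough, since different pairs of plant and cost produce the same closed loop [2]. Some data must be collected away from the expert's policy, and such data are often the hardest to obtain.

Model-free methods usually handle this by assuming persistent excitation (PE), as in inverse $Q$-learning [3]. Li, Cao, Liu and Xie [4] showed that the exciting data can be entirely off-policy, and gave an online interior-point method whose duality gap decays as $\mathcal O(1/k)$ at a large enough signal-to-noise ratio. Their formulation is equivalent to least-squares identification followed by model-based inversion, and they point to an informativity issue when cost and dynamics are estimated together. For the forward LQR problem, data that determine the optimal gain must already identify the plant, apart from one degenerate case [5]. Whether IRL has the same limitation is the first question studied here. On a finite horizon, the variation of the gain can itself supply the excitation [2], [6], but a stationary expert has no such variation.

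The second question is uniqueness. Unstructured weights are usually not unique even for a known plant [7], [8], so diagonal, sparse or other linearly parameterized weights are used in practice. Uniqueness is then checked for each instance by a rank or kernel condition [6], [9], [10], while counting parameters gives a necessary condition [11]. We are not aware of a result that says when the count is sufficient for an arbitrary structure.

This paper addresses both questions. Its contributions are as follows.

- For a plant with invertible state matrix, all pairs of plant and cost that explain the expert's closed loop and an arbitrary noise-free off-policy dataset are described by one linear equation in the cost (Theorem 1). The cost determines the plant, including input channels that were never excited.
- For a known input weight and a generic plant, we find the exact dimension up to which *every* convex cost class is identifiable from $r$ deviation directions (Theorem 2). This gives the exact number of off-policy transitions for each class with at most $9n^2/50$ parameters, when the true cost is in its relative interior. It also shows that the parameter count decides generic uniqueness of such a cost in the classical known-plant problem whenever $m\le n/5+1$.
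- A matching count is proved for an unknown diagonal input weight, within the same threshold for the state weights (Theorem 3). Under process noise, an online estimator is consistent even when the PE rank condition fails at all times (Theorem 4).

The closed-loop optimality identities that we start from are standard; see, e.g., [2], [8]. Theorem 2 resembles in form the theorem of Helton, Rosenthal and Wang [12] on eigenvalue assignment from a subspace of matrices. Its proof borrows the reduction to Borel-fixed subspaces used for generic initial ideals [13, Sec. 15.9], and an orbit-by-orbit dimension count in the spirit of Kleiman [14].

Section II states the problem. Section III proves the threshold. Section IV treats unknown input weights and noisy online data. Section V gives two examples, and Section VI concludes.

*Notations:* $\mathbb S^n$ and $\mathbb S^n_{\mathbb C}$ denote the real and complex symmetric matrices of order $n$, and $\mathbb S^n_+$ is the positive semidefinite cone. Transposition never includes conjugation. Stable means Schur stable. We write $\mathcal P_F(X)$ for the solution $P$ of $P-F^\top PF=X$. It is linear in $X$, rational in $F$, and defined for stable $F$ and for generic $F$. A property holds *generically* if it holds outside a proper algebraic subset, hence on a dense open set of full measure. For integers $p$ and $a$, put

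$$\tau(p)=\tfrac12p(p+1),\qquad N(p,a)=\tau(p)-\tau(p-a)=pa-\tfrac12a(a-1).$$

## II. Problem Formulation

Consider the plant

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

with stage cost $x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$. We take $w_t=0$ until Section IV-B. As in [4], a model $(A,B,Q,R)$ is *admissible* if the Riccati equation

$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA \tag{2}$$

has a solution $P\succ0$ for which $F=A-BK$ is stable, where $K=(R+B^\top PB)^{-1}B^\top PA$. This solution is unique, and it exists if $(A,B)$ is controllable and $(Q,A)$ is observable [15]. The expert applies $u=-Kx$.

**Assumption 1.** The true model is admissible and $A$ is invertible. Its weights belong to a known convex set $\mathcal C$ of pairs $(Q,R)$ with $Q\succeq0$ and $R\succ0$.

The *direction space* $\mathcal T$ of the class $\mathcal C$ is the span of the differences of its elements, and $\dim\mathcal C=\dim\mathcal T$. No structure is assumed for the plant.

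Expert transitions whose states span $\mathbb R^n$ determine $K$ and $F$, so we regard these matrices as given. For any further transition $(x,u,x^+)$, define the *deviation* $v=u+Kx$. Then $x^+-Fx=Bv$. An arbitrary off-policy dataset is therefore equivalent to a pair

$$V\in\mathbb R^{m\times r},\qquad Y=BV\in\mathbb R^{n\times r}, \tag{3}$$

where the columns of $V$ are a basis of the span of the deviations.

The state-input data matrix of all transitions has rank $n+r$, so the PE condition of [4] is exactly $r=m$. If $r<m$, the transitions alone leave an affine family of plants of dimension $n(m-r)$.

**Definition 1.** An *explanation* of the data $(K,F,V,Y)$ is an admissible model $(A',B',Q',R')$ with $(Q',R')\in\mathcal C$, optimal gain $K$, $A'-B'K=F$ and $B'V=Y$. The data are *informative* if the true model is the only explanation.

**Problem 1.** Determine how large $r$ must be for the data to be informative, and recover the cost and the plant when they are.

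## III. Off-Policy Inverse LQR without Persistent Excitation

### A. Data-Driven Characterization of All Explanations

The data define the linear map

$$\mathcal M(Q',R')=F^\top\mathcal P_F(Q'+K^\top R'K)\,Y-K^\top R'V. \tag{4}$$

**Theorem 1.** Under Assumption 1, $F$ is invertible. The explanations correspond one-to-one to the pairs $(Q',R')\in\mathcal C$ satisfying

$$P':=\mathcal P_F(Q'+K^\top R'K)\succ0,\qquad \mathcal M(Q',R')=0. \tag{5}$$

The plant associated with such a pair is

$$B'=(F^\top P')^{-1}K^\top R',\qquad A'=F+B'K. \tag{6}$$

If $\mathcal M$ is injective on $\mathcal T$, the data are informative. If it is not, and the true cost is in the relative interior of $\mathcal C$, there is a continuum of explanations with distinct costs.

*Proof:* With $F=A-BK$, the formula for the gain is equivalent to $RK=B^\top PF$. Given this identity, the right side of (2) equals $Q+A^\top PF=Q+F^\top PF+K^\top RK$. Thus, for stable $F=A-BK$, a model is admissible with gain $K$ if and only if

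$$P=\mathcal P_F(Q+K^\top RK)\succ0,\qquad F^\top PB=K^\top R. \tag{7}$$

Since $A=(I+BR^{-1}B^\top P)F$, the matrix $F$ is invertible.

Applying (7) to an explanation gives (6), and multiplying by $V$ gives (5). Conversely, suppose (5) holds and define the plant by (6). Then (7) holds for the new model, and $\mathcal M(Q',R')=0$ says that $B'V=Y$.

Two solutions of (5) differ by an element of $\mathcal T\cap\ker\mathcal M$. A relative interior solution can be moved slightly along any such element without leaving $\mathcal C$ or losing $P'\succ0$. ∎

**Remark 1.** For $r=0$, every cost in $\mathcal C$ with $Q'\succ0$ explains the data.

Also, PE cannot be dropped without structure. Suppose that all $Q'\succeq0$ are allowed, $Q\succ0$, and $\operatorname{rank}B=m>r$. Choose $z$ with $z^\top Y=0$ and $z^\top B\ne0$. For small $\epsilon\neq0$, the weight $Q+\epsilon(zz^\top-F^\top zz^\top F)$ gives an explanation with $B'=(P+\epsilon zz^\top)^{-1}PB\ne B$. By (6), no single cost gives an admissible model with gain $K$ on both plants.

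### B. The Sharp Threshold

For the rest of this section $R=I_m$, as in [4], and $\mathcal C$ is regarded as a convex subset of $\mathbb S^n_+$. For $1\le r\le n$, define

$$D(n,r)=\min\Big\{N(p,\,n+r-p):\ p=n\ \text{ or }\ \tfrac{n+r}{2}<p<n\Big\}, \tag{8}$$

where $p$ is an integer.

**Theorem 2.** Let $1\le r\le\min\{m,n\}$, and let $V\in\mathbb R^{m\times r}$ be any matrix of rank $r$.

1. If $\dim\mathcal C\le D(n,r)$, then for every nonzero $Q\in\mathcal C$ and a generic plant $(A,B)$, Assumption 1 holds and the data are informative.
2. If $\dim\mathcal C>N(n,r)$, the data are not informative for any model satisfying Assumption 1 with $Q$ in the relative interior of $\mathcal C$.
3. If $r<n$, there is a class of dimension $D(n,r)+1$, independent of $V$, for which the conclusion of part 2 holds.

Moreover, $nr/2\le D(n,r)\le N(n,r)\le nr$, and

$$D(n,r)=N(n,r)=nr-\tfrac12r(r-1)\qquad\text{whenever } r\le n/5+1. \tag{9}$$

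The exceptional set in part 1 may depend on $\mathcal C$, $Q$ and $V$. Uniqueness holds among all explanations, including those with nongeneric plants.

**Corollary 1.** Let $d=\dim\mathcal C\ge1$, and let $Q$ be in the relative interior of $\mathcal C$.

1. Suppose $d\le9n^2/50$, and let $r_d$ be the least positive integer with $N(n,r_d)\ge d$. If $r_d\le m$, then on a generic plant the minimum number of off-policy transitions in an informative dataset is exactly $r_d$. If $r_d>m$, no dataset is informative under Assumption 1.
2. Suppose the plant is known and generic, and $m\le n/5+1$. Then $K$ determines $Q$ within $\mathcal C$ if and only if $d\le nm-m(m-1)/2$.

*Proof:* Since $d\ge1$ and $\mathcal C\subset\mathbb S^n_+$, a relative interior point is nonzero. For $r_0=\lfloor n/5\rfloor+1$ we have $N(n,r_0)\ge nr_0-r_0^2/2\ge9n^2/50$. Hence $r_d\le r_0$ and (9) applies. Each transition contributes at most one deviation direction, so Theorem 2 gives the first claim, with $r=0$ covered by Theorem 1. For the second claim take $V=I_m$. ∎

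**Remark 2.** For a fixed plant, injectivity of $\mathcal M$ on $\mathcal T$ is the nonvanishing of a minor that is polynomial in $V$. On a plant as in Theorem 2(1), almost every choice of $r$ inputs at $r$ arbitrary states is therefore informative.

The location of the nonzero weights need not be known either. Suppose $Q\neq0$ has at most $D(n,r)-1$ nonzero entries on and above the diagonal. For each of the finitely many supports of that size, apply part 1 to the positive semidefinite matrices in the span of $Q$ and the matrices with that support. On a generic plant, this identifies $Q$ among all weights obeying the same sparsity bound.

### C. Generic Injectivity of the Lyapunov Map

The main step in the proof of Theorem 2 is the following statement.

**Proposition 1.** Let $1\le r\le n$, and let $\mathcal L\subset\mathbb S^n_{\mathbb C}$ be any subspace with $\dim\mathcal L\le D(n,r)$. For generic $(F,Y)\in\mathbb C^{n\times n}\times\mathbb C^{n\times r}$, the map $\Delta\mapsto\mathcal P_F(\Delta)Y$ is injective on $\mathcal L$.

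We use three standard facts. All dimensions in this subsection are complex.

- *Borel's fixed point theorem* [16, Thm. 10.4]: a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point.
- *Fiber dimension* [17]: for a regular map on a constructible set, the dimension of the source minus that of the image lies between the smallest and the largest dimension of a nonempty fiber.
- The matrices of rank $\rho$ in $\mathbb S^n_{\mathbb C}$ form one congruence orbit, of dimension $N(n,\rho)$ and codimension $\tau(n-\rho)$.

A *staircase space* consists of all symmetric matrices supported on a symmetric set $\Omega$ of index pairs such that $(i,l)\in\Omega$, $i'\le i$ and $l'\le l$ imply $(i',l')\in\Omega$.

These are exactly the subspaces invariant under $\Delta\mapsto U\Delta U^\top$ for all invertible upper triangular $U$. Indeed, diagonal matrices act on the basis $e_ie_l^\top+e_le_i^\top$, $i\le l$, by distinct characters, so an invariant subspace is spanned by basis elements. The matrices $I+e_{i'}e_i^\top$ with $i'<i$ then force the stated closure property. The converse is immediate.

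Write

$$\delta_j(\mathcal L)=\dim\{\Delta\in\mathcal L:\operatorname{rank}\Delta\le2j\},\qquad \mu=n+r,\qquad c_j=\sum_{l=0}^{j-1}(\mu-1-3l).$$

Since $N(p,a)-N(p-2,a-1)=p+a-1$, we have

$$N(p,a)-N(p-2j,a-j)=c_j\qquad\text{whenever }p+a=\mu. \tag{10}$$

The next lemma, proved in Appendix A, bounds the low-rank part of a staircase space.

**Lemma 1.** Let $r<n$, and let $\mathcal L\subset\mathbb S^n_{\mathbb C}$ be a staircase space with $\dim\mathcal L\le D(n,r)$. If $1\le j<r$ and $2j\le n+1$, then $\delta_j(\mathcal L)\le c_j$.

*Proof of Proposition 1:* For $r=n$, a generic $Y$ is invertible and the claim is clear. Let $k=n-r\ge1$. For $G,H\in\mathbb C^{n\times k}$ and $X\in\mathbb S^k_{\mathbb C}$, put

$$\Gamma_{G,H}(X)=GXH^\top+HXG^\top .$$

Call $(G,H)$ *good for* $\mathcal L$ if $\Gamma_{G,H}(X)\notin\mathcal L$ for every $X\ne0$. Since $X$ can be taken in a projective space, failure of this property is a Zariski-closed condition on $(G,H,\mathcal L)$.

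**(i) One good pair is enough.** If there is a good pair, then generic pairs are good. For $W\in\mathbb C^{n\times k}$ of rank $k$, set

$$G=W+F^\top W,\qquad H=\tfrac12(W-F^\top W).$$

As $F$ varies, $F^\top W$ takes every value in $\mathbb C^{n\times k}$. Hence a generic $(F,W)$ gives a good pair, with $\mathcal P_F$ defined.

Choose $Y$ of rank $r$ with $W^\top Y=0$. If $\Delta\in\mathcal L$ and $\mathcal P_F(\Delta)Y=0$, then $\mathcal P_F(\Delta)=WXW^\top$ for some symmetric $X$, and

$$\Delta=WXW^\top-F^\top WXW^\top F=\Gamma_{G,H}(X).$$

Thus $X=0$ and $\Delta=0$. The map is injective at one $(F,Y)$, and therefore generically.

**(ii) Reduction to staircase spaces.** Fix $d\le D(n,r)$. The $d$-dimensional subspaces with no good pair form a closed subset of the Grassmannian. This subset is invariant under congruence, because $\Gamma_{UG,UH}(X)=U\Gamma_{G,H}(X)U^\top$. If it were nonempty, Borel's theorem for the upper triangular group would give a staircase space in it. We may therefore assume that $\mathcal L$ is a staircase space.

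**(iii) Stratification of the bad pairs.** Let $\mathcal U$ be the set of pairs for which $\alpha G+\beta H$ has rank $k$ for all $(\alpha,\beta)\ne(0,0)$. It is Zariski open, and it contains $G=[e_1\cdots e_k]$, $H=[e_2\cdots e_{k+1}]$. Define

$$\mathcal I=\{(G,H,X):\ (G,H)\in\mathcal U,\ X\ne0,\ \Gamma_{G,H}(X)\in\mathcal L\}.$$

Every nonempty fiber of $\mathcal I\to\mathcal U$ has positive dimension, by scaling $X$. It is thus enough to prove $\dim\mathcal I\le2nk$.

For a point of $\mathcal I$, let $\sigma=\operatorname{rank}X$ and write $X=TT^\top$ with $T\in\mathbb C^{k\times\sigma}$. Then

$$\Gamma_{G,H}(X)=ZJZ^\top,\qquad Z=[GT\ \ HT],\qquad J=\begin{bmatrix}0&I_\sigma\\ I_\sigma&0\end{bmatrix}.$$

Put $\nu=\operatorname{rank}Z$, $\rho=\operatorname{rank}ZJZ^\top$ and $s=\nu-\sigma$. These numbers do not depend on the choice of $T$.

Both $GT$ and $HT$ have rank $\sigma$. If $s=0$, then $HT=GTE$ for a square matrix $E$, and an eigenvector of $E$ contradicts $(G,H)\in\mathcal U$. Sylvester's rank inequality gives $\rho\ge2\nu-2\sigma$. Therefore

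$$2\le2s\le\rho\le\nu\le n. \tag{11}$$

Fix $(\sigma,\nu,\rho)$, and let $\mathcal Z\subset\mathbb C^{n\times2\sigma}$ be the set of all $Z$ with these two ranks. Factor $Z=Z_1Z_2$ with $Z_1\in\mathbb C^{n\times\nu}$ and $Z_2\in\mathbb C^{\nu\times2\sigma}$ of rank $\nu$. The factorization is unique up to $GL_\nu$.

The map $Z_2\mapsto Z_2JZ_2^\top\in\mathbb S^\nu_{\mathbb C}$ is a submersion, because $JZ_2^\top$ has full column rank. Requiring its value to have rank $\rho$ thus has codimension $\tau(\nu-\rho)$. Hence

$$\dim\mathcal Z\le2n\sigma-(n-\nu)(2\sigma-\nu)-\tau(\nu-\rho).$$

The map $Z\mapsto ZJZ^\top$ sends $\mathcal Z$ onto the rank-$\rho$ orbit and is $GL_n$-equivariant. All of its fibers therefore have dimension $\dim\mathcal Z-N(n,\rho)$. Let $q_\rho$ be the dimension of the set of rank-$\rho$ matrices in $\mathcal L$. The preimage of $\mathcal L$ in $\mathcal Z$ has dimension at most $\dim\mathcal Z-N(n,\rho)+q_\rho$.

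For fixed $X$, the linear map $(G,H)\mapsto Z$ is surjective, and $X$ ranges over a set of dimension $N(k,\sigma)$. This stratum of $\mathcal I$ consequently has dimension at most $2nk+q_\rho-\gamma$, where

$$
\begin{aligned}
\gamma&=N(n,\rho)+(n-\nu)(2\sigma-\nu)+\tau(\nu-\rho)-N(k,\sigma)\\
&=N(n,r)+\tau(s-r)-(n-\nu)(r+s-\rho).
\end{aligned}\tag{12}
$$

To verify the second line, put $h=n-\nu$. Then $n-\rho=h+(\nu-\rho)$, $k-\sigma=h+(s-r)$ and $2\sigma-\nu=\nu-2s$. Now use $\tau(h+x)=\tau(h)+\tau(x)+hx$ twice.

**(iv) Proof that $q_\rho\le\gamma$.** The function $\tau$ is nonnegative on the integers. If $r+s-\rho\le0$, then $\gamma\ge N(n,r)\ge\dim\mathcal L\ge q_\rho$.

Otherwise put $j=\lceil\rho/2\rceil$ and $f=\lfloor\rho/2\rfloor$. By (11), $s\le f$ and $1\le r+s-\rho\le r-j$. Hence $1\le j<r$ and $2j\le n+1$. Since $\tau(s-r)=\binom{r-s}{2}$, we obtain

$$\gamma\ge N(n,r)+\binom{r-f}{2}-(n-\rho)(r-j)=N(n,r)-N(n-2j,r-j)=c_j .$$

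The middle equality is immediate for $\rho=2j$. For $\rho=2j-1$, use $\binom{r-j+1}{2}=\binom{r-j}{2}+r-j$. Lemma 1 now gives $q_\rho\le\delta_j(\mathcal L)\le c_j\le\gamma$. There are finitely many strata, so $\dim\mathcal I\le2nk$. ∎

### D. From Generic Closed Loops to Generic Plants

The closed loop depends on the plant through the Riccati equation. The following lemma, proved in Appendix B, accounts for this dependence. It allows any $R$ and any direction space, for later use.

**Lemma 2.** Fix $Q\succeq0$ with $Q\ne0$, $R\succ0$, $V$, and a subspace $\mathcal T\subset\mathbb S^n\times\mathbb S^m$. Suppose there are complex matrices $F_0,B_0$ such that $F_0$ is invertible, $P_0=\mathcal P_{F_0}(Q)$ is defined and invertible, and the map

$$(\Delta,\Sigma)\mapsto\mathcal P_{F_0}(\Delta)B_0V-P_0B_0R^{-1}\Sigma V \tag{13}$$

is injective on the complexification of $\mathcal T$. Then, for generic real $(A,B)$, the model is admissible, $A$ is invertible, and $\mathcal M$ is injective on $\mathcal T$.

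Note that $\mathcal P_F(Q)$ is invertible for generic $F$, since it is positive definite when $F$ is real and stable and $(Q,F)$ is observable.

*Proof of Theorem 2:* Here $\mathcal T=\mathcal L\times\{0\}$ for a subspace $\mathcal L\subset\mathbb S^n$, and $\mathcal M(\Delta,0)=F^\top\mathcal P_F(\Delta)Y$.

For part 1, choose a generic $(F_0,Y_0)$ in Proposition 1 and a matrix $B_0$ with $B_0V=Y_0$. Then apply Lemma 2 and Theorem 1.

For part 2, the symmetric matrices $P'$ with $P'Y=0$ form a space of dimension at least $\tau(n-r)$. Thus $\Delta\mapsto\mathcal P_F(\Delta)Y$ has rank at most $N(n,r)$, and Theorem 1 applies.

For part 3, let $p$ attain the minimum in (8). Since $r<n$, we have $2p>n+r$. Embed $\mathbb R^p$ and $\mathbb S^p$ in the leading coordinates, and choose any $\mathcal L\subset\mathbb S^p$ of dimension

$$D(n,r)+1=\tau(p)-\tau(2p-n-r)+1.$$

Let $\mathcal C$ be any class with direction space $\mathcal L$, for example $(I_n+\mathcal L)\cap\mathbb S^n_+$. For every stable $F$ and every $Y$, the space

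$$\mathcal S=\{z\in\mathbb R^n:\ Y^\top z=0,\ z\in\mathbb R^p,\ F^\top z\in\mathbb R^p\}$$

has dimension at least $2p-n-r$. The matrices $P'-F^\top P'F$, where $P'$ is symmetric with range in $\mathcal S$, form a subspace of $\mathbb S^p$ of dimension at least $\tau(2p-n-r)$. This subspace meets $\mathcal L$ nontrivially and is annihilated by $\Delta\mapsto\mathcal P_F(\Delta)Y$. Theorem 1 gives the claim.

Each term of (8) is $N(p,a)$ with $r\le a\le p\le n$ and $a+p=n+r$. Thus $N(p,a)\ge ap/2\ge nr/2$. The upper bounds follow by taking $p=n$. Finally, the terms with $p<n$ have $p=n-h$ with $0<h\le(n-r-1)/2$, and

$$N(n-h,r+h)-N(n,r)=\tfrac12h(2n-4r+1-3h).$$

This is nonnegative throughout that range when $n\ge5r-5$, which proves (9). ∎

## IV. Unknown Input Weights and Online Data

### A. Diagonal Input Weights

Let $\mathcal L\subset\mathbb S^n$ be a subspace of dimension $d\ge1$ spanned by its positive semidefinite elements. Consider

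$$\mathcal C=\{(Q,R):\ Q\in\mathcal L\cap\mathbb S^n_+,\ R\succ0\text{ diagonal},\ \operatorname{Tr}R=m\}. \tag{14}$$

The trace condition fixes the common scale of $Q$ and $R$, and $\dim\mathcal C=d+m-1$.

**Theorem 3.** Let $1\le r\le\min\{m,n\}$, and let $\mathcal C$ be given by (14).

1. Suppose that $d\le D(n,r)$, that $d+m-1\le nr$, and that all $r\times r$ minors of $V$ are nonzero. Then, for every $(Q,R)\in\mathcal C$ with $Q\ne0$ and a generic plant, Assumption 1 holds and the data are informative.
2. If $d>N(n,r)$ or $d+m-1>nr$, the data are not informative for any $V$ of rank $r$ and any model satisfying Assumption 1 with its cost in the relative interior of $\mathcal C$.

The proof is given in Appendix C. By (9), the two dimension conditions are complementary when $r\le n/5+1$.

**Corollary 2.** Let $Q\succ0$ be known to be diagonal, and let the plant be generic. If $R=I_m$, exactly one off-policy transition is needed to determine $(A,B,Q)$, for any $m$. If $R$ is unknown and diagonal with $\operatorname{Tr}R=m$, and $2\le m\le n$, exactly two are needed to determine $(A,B,Q,R)$.

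*Proof:* Here $d=n$, and $D(n,1)=n$ by (9). Also $D(n,2)=2n-1$. This follows from (9) for $n\ge5$, while for $2\le n\le4$ the minimum (8) has only one term. For $2\le m\le n$ we have $n<n+m-1\le2n$. Apply Theorems 2 and 3, and Remark 1 for $r=0$. ∎

### B. Adaptive IRL with Noisy Online Data

Now restore the noise in (1). Only $K$ and $V$ are given, and the behavior policy is $u_t=-Kx_t+V\eta_t$ with $\eta_t\in\mathbb R^r$. Then

$$x_{t+1}=[F\ \ Y]\,\zeta_t+w_t,\qquad \zeta_t=\begin{bmatrix}x_t\\ \eta_t\end{bmatrix},\qquad \Lambda_t:=\sum_{i<t}\zeta_i\zeta_i^\top. \tag{15}$$

If $r<m$, the state-input data matrix never has full row rank.

**Assumption 2.** For a filtration $(\mathcal F_t)$, the vector $\zeta_t$ is $\mathcal F_t$-measurable and $\mathbb E[w_t\mid\mathcal F_t]=0$. For some $\alpha>2$, $\sup_t\mathbb E[\|w_t\|^\alpha\mid\mathcal F_t]<\infty$ almost surely. Also, almost surely,

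$$\lambda_{\min}(\Lambda_t)\to\infty,\qquad \varepsilon_t:=\Big(\frac{\log\lambda_{\max}(\Lambda_t)}{\lambda_{\min}(\Lambda_t)}\Big)^{1/2}\to0.$$

For example, suppose $(w_t)$ and $(\eta_t)$ are mutually independent, centered, bounded i.i.d. sequences with positive definite covariances. Then $\Lambda_t/t$ has a positive definite limit, and $\varepsilon_t=\mathcal O(\sqrt{\log t/t})$.

Choose affine coordinates $\theta$ on the affine hull of $\mathcal C$, and write (4) as

$$\operatorname{vec}\mathcal M(Q(\theta),R(\theta))=\Phi(F,Y)\theta+\phi(F,Y).$$

> **Algorithm 1: Online IRL with $r$ excitation directions.**
>
> Once $\Lambda_t$ is invertible, do the following after each new transition.
>
> 1. Update $[\hat F_t\ \hat Y_t]=\big(\sum_{i<t}x_{i+1}\zeta_i^\top\big)\Lambda_t^{-1}$ by recursive least squares.
> 2. Set $\hat\theta_t=-\Phi(\hat F_t,\hat Y_t)^\dagger\phi(\hat F_t,\hat Y_t)$ and $(\hat Q_t,\hat R_t)=(Q(\hat\theta_t),R(\hat\theta_t))$, where $\dagger$ is the pseudoinverse.
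> 3. Compute $\hat P_t=\mathcal P_{\hat F_t}(\hat Q_t+K^\top\hat R_tK)$, and obtain $(\hat A_t,\hat B_t)$ from (6).
>
> If a required inverse does not exist, keep the previous estimate, initialized arbitrarily.

The work and the number of stored entries per sample do not grow with $t$.

**Theorem 4.** Let Assumptions 1 and 2 hold. If $\mathcal M$ is injective on $\mathcal T$, as it is on the generic plants of Theorems 2(1) and 3(1), then almost surely

$$\|\hat Q_t-Q\|+\|\hat R_t-R\|+\|\hat A_t-A\|+\|\hat B_t-B\|=\mathcal O(\varepsilon_t).$$

If $\mathcal M$ is not injective on $\mathcal T$ and the true cost is in the relative interior of $\mathcal C$, then no rule for choosing $\eta_t$ from the observations admits a cost estimator that is consistent for all explanations.

*Proof:* Under the conditions of Assumption 2, Theorem 1 of Lai and Wei [18] states that the least-squares error in a stochastic regression is $\mathcal O(\varepsilon_t)$ almost surely. Apply it to each row of (15).

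At the true $(F,Y)$, the matrix $\Phi$ has full column rank, $F$ is stable and invertible, and $P\succ0$. Steps 2 and 3 therefore define a smooth map near $(F,Y)$. By Theorem 1, its value at $(F,Y)$ is the true model. Local Lipschitz continuity proves the bound.

In the second case, Theorem 1 gives explanations with different costs and the same $(K,F,Y)$. By (15), the same initial state, noise and excitation rule produce identical observations under all of them. ∎

## V. Numerical Examples

Both examples can be checked by hand.

### A. Recovering an Input Channel That Was Never Excited

Let $n=m=2$, $R=I_2$ and $Q=\operatorname{diag}(q_1,q_2)$. Suppose the demonstrations give

$$F=\tfrac12I_2,\qquad K=\begin{bmatrix}1&1\\0&1\end{bmatrix},$$

and one off-policy transition is observed, with $x=0$, $u=e_1$ and $x^+=(0.6,\,0.3)^\top$. Since $\mathcal P_F(X)=\frac43X$, the equation in (5) becomes

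$$0.6(q_1+1)+0.3=1.5,\qquad 0.6+0.3(q_2+2)=1.5.$$

Hence $Q=I_2$, and (6) gives

$$B=\begin{bmatrix}0.6&-0.3\\0.3&0.6\end{bmatrix},\qquad A=\begin{bmatrix}1.1&0.3\\0.3&1.4\end{bmatrix}.$$

The transitions alone place no restriction on the second column of $B$. It is recovered from the optimality of the expert.

### B. Failure of the Parameter Count

Let $n=6$ and $r=m=3$, so that the plant is known. Let $\mathcal C$ consist of all positive semidefinite weights on the first five states. Its dimension is $15=N(6,3)$, so it passes the parameter count. However, $D(6,3)=N(5,4)=14$. By the proof of Theorem 2(3), no relative interior weight in this class is identifiable on any plant satisfying Assumption 1.

## VI. Conclusion

For structured LQR costs and generic plants, the optimality of the expert can replace much of the excitation that system identification requires. With a known input weight, $r$ deviation directions identify the cost and the plant in every convex class of dimension at most $D(n,r)$, and this threshold cannot be raised.

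Three questions remain. When $D(n,r)<\dim\mathcal C\le N(n,r)$, Theorem 1 tests each instance, but we do not classify the generically identifiable classes. No count is proved for an unknown nondiagonal $R$. Finally, the constant in Theorem 4 depends on the conditioning of $\Phi$ and $F^\top P$, which the genericity arguments do not bound.

## Appendix

### A. Proof of Lemma 1

We first remove two rows and columns by a Schur complement. A staircase space of nonpositive order means the zero space.

**Lemma 3.** Let $\mathcal L\neq0$ be a staircase space of order $n'$, and let $j\ge1$. There are integers $1\le a\le b\le n'$ and a staircase space $\mathcal L'$ of order $n'-2$ such that, with $e=a+b-1$,

$$\delta_j(\mathcal L)\le e+\delta_{j-1}(\mathcal L'),\qquad e+\dim\mathcal L'\le\dim\mathcal L,\qquad N(b,a)\le\dim\mathcal L.$$

*Proof:* Let $\mathcal X$ be an irreducible component of maximal dimension of $\{\Delta\in\mathcal L:\operatorname{rank}\Delta\le2j\}$. It is nonzero, since $e_1e_1^\top\in\mathcal L$. The upper triangular group is connected, so it preserves $\mathcal X$. The span $\mathcal L_1$ of $\mathcal X$ is therefore a staircase space.

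Let $b$ be the largest index occurring in the support of $\mathcal L_1$, and let $a$ be the largest index with $(a,b)$ in the support. The support contains $\{1,\dots,a\}\times\{1,\dots,b\}$, which accounts for $N(b,a)$ free entries. This proves the third inequality. If $b=1$, take $\mathcal L'=0$. Otherwise choose two pivot indices as follows.

*Case $a<b$.* Pivot on $\{a,b\}$. These rows contain $a+b-1=e$ free entries. On $\mathcal L_1$ we have $\Delta_{bb}=0$, and $\Delta_{ab}\ne0$ on a dense open subset of $\mathcal X$. On that subset the pivot block is invertible, and its Schur complement is

$$\Delta'_{il}=\Delta_{il}-\frac{\Delta_{ia}\Delta_{lb}+\Delta_{ib}\Delta_{la}}{\Delta_{ab}}+\frac{\Delta_{aa}\Delta_{ib}\Delta_{lb}}{\Delta_{ab}^2},\qquad i,l\notin\{a,b\}.$$

A correction term can be nonzero only if $i,l\le b$ and $\min\{i,l\}\le a$. Such a pair already belongs to the support.

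*Case $a=b\ge2$.* Then $\mathcal L_1=\mathbb S^b_{\mathbb C}$. Its matrices of rank at most $2j$ form an irreducible set containing the component $\mathcal X$, so this set equals $\mathcal X$. Pivot on $\{b-1,b\}$. The pivot block is generically invertible on $\mathcal X$, its rows contain $2b-1=e$ free entries, and the Schur complement lies in $\mathbb S^{b-2}_{\mathbb C}$.

In both cases, obtain $\mathcal L'$ from $\mathcal L_1$ by deleting the pivot rows and columns. It is a staircase space of dimension $\dim\mathcal L_1-e$. A generic $\Delta\in\mathcal X$ is determined by the $e$ entries in its pivot rows and by its Schur complement. The latter belongs to $\mathcal L'$ and has rank at most $2j-2$. The first two inequalities follow. ∎

To prove Lemma 1, fix $j$ as in its statement and write $D=D(n,r)$. For $0\le l<j$,

$$\mu-1-3l\ge(n+1-2j)+(r+1-j)>0,$$

so $0=c_0\le\dots\le c_j$. We show by downward induction on $i\in\{0,\dots,j\}$ that every staircase space $\mathcal L$ of order $n-2i$, of any dimension, satisfies

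$$\delta_{j-i}(\mathcal L)\le c_j+\max\{-c_i,\ \dim\mathcal L-D\}. \tag{16}$$

This is clear if $i=j$ or $\mathcal L=0$. Otherwise, Lemma 3 and the induction hypothesis give

$$\delta_{j-i}(\mathcal L)\le c_j+\max\{e-c_{i+1},\ \dim\mathcal L-D\},$$

where $e=a+b-1$ and $a\le b\le n-2i$. If $a+b\le\mu-3i$, then $e\le c_{i+1}-c_i$, and (16) follows.

Suppose instead that $a+b>\mu-3i$. Put $a_*=\mu-3i-b<a$ and $p=b+2i$. Then $p\le n$ and $\mu-p=a_*+i<p$, so $p$ is allowed in (8). By (10),

$$N(b,a_*)+c_i=N(p,\mu-p)\ge D.$$

Moreover, $N(b,x+1)-N(b,x)=b-x\ge1$ for $x<a$, and $a-a_*=e-c_{i+1}+c_i$. Therefore

$$\dim\mathcal L\ge N(b,a)\ge N(b,a_*)+a-a_*\ge D+e-c_{i+1}.$$

This proves (16) in the remaining case. Taking $i=0$ and $\dim\mathcal L\le D$ gives Lemma 1. ∎

### B. Proof of Lemma 2

Since $Q\ne0$, a generic plant has $A$ invertible, $(A,B)$ controllable and $(Q,A)$ observable. Its model is then admissible. By (7), $B=\mathcal B(F,K)$ and $A=F+\mathcal B(F,K)K$, where

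$$\mathcal B(F,K)=\big(F^\top\mathcal P_F(Q+K^\top RK)\big)^{-1}K^\top R.$$

Substitute $Y=\mathcal B(F,K)V$ in (4). The matrix of $\mathcal M$ on $\mathcal T$ then has entries that are rational in $(F,K)$.

Take $F=F_0$ and $K=\epsilon K_0$, where $K_0^\top=F_0^\top P_0B_0R^{-1}$. As $\epsilon\to0$, we have $\epsilon^{-1}\mathcal B(F_0,\epsilon K_0)\to B_0$, and $\epsilon^{-1}F_0^{-\top}\mathcal M$ tends to the map (13). Hence some minor of order $\dim\mathcal T$ is a nonzero rational function of $(F,K)$.

Its zero set in the domain of $\mathcal B$ has dimension less than $n^2+nm$. So does the image of that set under $(F,K)\mapsto(F+\mathcal B(F,K)K,\ \mathcal B(F,K))$. Every admissible plant with invertible $A$ for which injectivity fails lies in this image, and hence in a proper algebraic subset. ∎

### C. Proof of Theorem 3

For part 2, the case $d>N(n,r)$ follows as in Theorem 2(2). If $d+m-1>nr$, then $\dim\mathcal T$ exceeds the dimension of the target of $\mathcal M$. Theorem 1 applies in both cases.

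For part 1, work over $\mathbb C$. By Proposition 1, fix an invertible $F$ such that $P_0=\mathcal P_F(Q)$ is invertible and, for generic $B$, the map $\Delta\mapsto\mathcal P_F(\Delta)BV$ is injective on $\mathcal L$. Restrict attention to such $B$ with $\operatorname{rank}BV=r$. We show that, for generic $B$, all solutions of

$$\mathcal P_F(\Delta)BV=P_0BSV,\qquad \Delta\in\mathcal L,\quad S\text{ diagonal}, \tag{17}$$

are multiples of $(Q,I_m)$. With $S=R^{-1}\Sigma$ and $\operatorname{Tr}\Sigma=0$, this makes (13) injective on $\mathcal T$. Lemma 2 and Theorem 1 then finish the proof.

We use the following observation. If $\lambda U_1-U_2$ has full column rank for every $\lambda\in\mathbb C$, then for every $\Theta\in\mathbb C^{n\times n}$ the linear map

$$B\mapsto\Theta BU_1-BU_2\quad\text{is surjective.} \tag{18}$$

Indeed, after triangularizing $\Theta$, the map is block triangular in the rows of $B$. Its diagonal blocks are the surjections $z^\top\mapsto z^\top(\lambda U_1-U_2)$, where $\lambda$ runs over the eigenvalues of $\Theta$. We apply this with $\Theta=P_0^{-1}\mathcal P_F(\Delta)$.

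The eigenspaces of $S$ are coordinate subspaces $\mathbb C^I$, with $I\subset\{1,\dots,m\}$. Put $\mathcal V_I=\mathbb C^I\cap\operatorname{im}V$. Classify the solutions of (17) by the number of eigenspaces of $S$ with $\mathcal V_I\ne0$.

**(i) No such eigenspace.** Then $S$ is not scalar, and $\lambda V-SV$ has full column rank for all $\lambda$. By (18), equation (17) imposes $nr$ independent conditions on $B$ for each $(\Delta,S)$. The triples $(B,\Delta,S)$ in this case thus form a set of dimension at most

$$nm-nr+d+m\le nm+1.$$

Every nonempty fiber over $B$ contains a two-dimensional family $\alpha(\Delta,S)+\beta(Q,I_m)$ with $\alpha\ne0$. A generic $B$ therefore has no solution of this type.

**(ii) At least two such eigenspaces.** Fix in advance a nonzero vector $v_I$ in each nonzero $\mathcal V_I$. If $I$ and $I'$ correspond to different eigenvalues $\lambda$ and $\lambda'$, then (17) gives

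$$\mathcal P_F(\Delta)Bv_I=\lambda P_0Bv_I,\qquad \mathcal P_F(\Delta)Bv_{I'}=\lambda'P_0Bv_{I'}.$$

Symmetry yields $v_I^\top B^\top P_0Bv_{I'}=0$. This is a nontrivial polynomial condition on $B$, since $v_I$ and $v_{I'}$ are independent. There are finitely many pairs $(I,I')$, so a generic $B$ avoids this case.

**(iii) Exactly one such eigenspace.** Subtract a multiple of $(Q,I_m)$ so that this eigenspace is $\ker S=\mathbb C^I$, and put $\ell=m-|I|$. The hypothesis on the minors of $V$ gives $\ell<r$ and $\dim\mathcal V_I=r-\ell$. If $\ell=0$, then $S=0$, and injectivity gives $\Delta=0$, as required.

Let $\ell\ge1$. Change the basis of $\operatorname{im}V$ so that $V=[V_1\ V_2]$ with $\operatorname{im}V_1=\mathcal V_I$. Writing $Y_1=BV_1\ne0$, equation (17) becomes

$$\mathcal P_F(\Delta)Y_1=0,\qquad \Theta BV_2=BSV_2. \tag{19}$$

By symmetry, the first equation puts each of the $\ell$ columns of $\mathcal P_F(\Delta)BV_2$ in $\ker Y_1^\top$. By injectivity, these columns determine $\Delta$. Given $Y_1$, the matrix $\Delta$ therefore lies in a space of dimension at most $(n-1)\ell$. The matrix $S$ has $\ell$ parameters.

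Next, $(\lambda I_m-S)V_2$ has full column rank modulo $\mathcal V_I$ for every $\lambda$. To see this, let $v\in\operatorname{im}V_2$ and $(\lambda I_m-S)v=v_1\in\mathcal V_I$.

- If $\lambda=0$, then $Sv$ is supported both inside and outside $I$. Thus $Sv=0$ and $v\in\mathcal V_I$.
- If $\lambda\ne0$, then $v-v_1/\lambda$ belongs to $\operatorname{im}V\cap\ker(\lambda I_m-S)=\{0\}$. Again $v\in\mathcal V_I$.

In both cases $v=0$. Applying (18) on $\mathbb C^m/\mathcal V_I$ shows that the second equation of (19) imposes $n\ell$ independent conditions on the matrices $B$ with $BV_1=Y_1$. For each $I$, the triples $(B,\Delta,S)$ therefore form a set of dimension at most

$$nm+(n-1)\ell+\ell-n\ell=nm.$$

Every nonempty fiber over $B$ has positive dimension, by scaling $(\Delta,S)$. A generic $B$ thus has no solution with $\ell\ge1$, which completes the proof. ∎
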